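# Optimal Worst-Case Label Bounds for Linear-Threshold Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective sampling Perceptron of Cesa-Bianchi, Gentile and Zaniboni keeps the Perceptron mistake bound on every sequence, but its analysis does not guarantee that any labels are saved. We give a variant for which the same bound, with one added term, controls mistakes, labels and updates together. The added term depends only on the margin distribution of the comparison vector. It involves neither the dimension nor any stochastic assumption. We extend the result to the second-order Perceptron, show how to tune the sampling rate on-line, and prove a lower bound that matches up to a constant factor for every distribution of margins in $[0,1/4]$. In particular, on separable data with margins $g_1,\dots,g_T$, the optimal product of mistakes and labels is of order $\sum_t g_t^{-2}$.

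## 1 Introduction

In selective sampling, an on-line classifier sees a label only if it asks for it, and it is charged for all its mistakes, observed or not. A satisfactory analysis should therefore bound two things in terms of the data: how often the classifier errs and how often it asks.

Cesa-Bianchi, Gentile and Zaniboni [4] bounded the first on arbitrary sequences. Their Perceptron queries with probability $b/(b+|r_t|)$, where $r_t$ is its current margin, and keeps the usual mistake bound in expectation. For the labels they give the identity $\sum_t\mathbb E[b/(b+|r_t|)]$. This depends on the algorithm's own margins, which may stay small however well the data are separated. They ask for an adaptive tuning of $b$ and for a bound on the number of updates.

The journal version [5] tunes $b$ for the mistake bound. The label count remains a function of the algorithm's own margins there, and also in later extensions [13, 14, 15]. Label bounds involving the margins of a target are known when labels follow a probabilistic model [3, 9, 16], at the price of a dependence on the dimension or a substitute for it. The label bounds of [1, 10, 11] also rest on stochastic assumptions. On arbitrary sequences one can query at a constant rate, as in label efficient prediction [12, 6]. With $T$ examples separated at margin $g_{\min}$, this bounds the product of mistakes and labels by $T/g_{\min}^2$, which treats every example as the hardest one.

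We prove what are, to our knowledge, the first dimension-free label bounds for arbitrary sequences that reflect the whole margin distribution. An example with margin $g>\gamma$ is charged about $(\gamma/g)^2$ labels, where $\gamma$ is the margin parameter of the hinge loss. Theorems 1 and 2 add this charge to the two bounds of [4], without changing their constants, and the resulting expressions also bound labels and updates. Theorem 3 tunes the sampling rate on-line. Theorem 4 is the matching lower bound. We also exhibit sequences on which the first-order algorithm of [4] needs polynomially more labels than ours to make as few mistakes, whatever the value of $b$.

Our algorithms combine two devices. First, the step taken after a mistake grows with the margin, as in passive-aggressive learning [7, 13] and in [15]. We use this to lower the query probability to the inverse *square* of the margin. Second, after a correct prediction we occasionally take a gradient step on the query probability itself. Updates on correct predictions of small margin appear in [13, 15]. Ours occur at all margins, and they tie the label count to the comparison vector.

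## 2 Preliminaries, notation

Let $(x_1,y_1),\dots,(x_T,y_T)$ be an arbitrary sequence in $\mathbb R^n\times\{-1,+1\}$. As in [4], instances are normalized to $\|x_t\|=1$. In trial $t$ the algorithm sees $x_t$, predicts $\hat y_t$, and then decides whether to query $y_t$. Let $M_t$ and $Z_t$ indicate a mistake and a query. Put $M=\sum_tM_t$ and $Q=\sum_tZ_t$, and let $U$ be the number of updates. Given a price $\lambda\ge0$ per label, we bound
$$\mathrm{cost}_\lambda=\max\{\mathbb EM,\ \lambda\,\mathbb EQ,\ \mathbb EU\}.$$
Expectations are over the algorithm's coins, and $\mathbb E_t$ conditions on the coins of earlier trials. We write $z^+=\max\{z,0\}$ and set $\mathrm{sgn}(0)=1$.

A unit comparison vector $u$ has margins $g_t=y_tu^\top x_t$. For $\gamma>0$ let $z_t=g_t/\gamma$ and $d_t=(1-z_t)^+$, and define
$$D_\gamma=\sum_td_t,\qquad \Phi_\gamma=\sum_t\frac1{(1+z_t^+)^2},\qquad N_\gamma=|\{t:g_t<\gamma\}|.$$
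Thus $D_\gamma$ is the cumulative hinge loss of [4] divided by $\gamma$, and $\Phi_\gamma$ is the label charge described above. Maximizing a cubic in $1/a$ gives, for $a,c>0$ and $\kappa\ge0$,
$$\frac1{a^2}\Big(\kappa-\frac ca\Big)^+\le\frac{4\kappa^3}{27c^2}.\tag{1}$$

## 3 The algorithms and their analysis

The first-order algorithm is shown in Figure 1. It makes two kinds of update, which we call corrections and pushes. The case $p=1$ is the direct counterpart of the algorithm in [4].

> **Parameters:** $b>0$, $\lambda\ge0$, $p\in(0,1]$ with $\lambda p\le1$.
> **Initialization:** $w=0$, $\eta=2/(2b+1)$.
> **For** $t=1,2,\dots$
> 1. Set $r_t=w^\top x_t$ and $a_t=1+|r_t|$. Predict $\hat y_t=\mathrm{sgn}(r_t)$.
> 2. Query $y_t$ with probability $p/a_t^2$.
> 3. If $y_t$ was queried and $\hat y_t\ne y_t$, *correct*: $w\leftarrow w+\eta a_ty_tx_t$.
> 4. If $y_t$ was queried and $\hat y_t=y_t$, then with probability $\lambda p$ *push*: $w\leftarrow w+\eta y_tx_t/a_t$.

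Figure 1: The first-order algorithm.

**Theorem 1** *For every sequence, every unit vector $u$ and every $\gamma>0$, the algorithm in Figure 1 satisfies*
$$\mathrm{cost}_\lambda\le\frac{2b+1}{2b}\Big(D_\gamma+\frac{32}{27}\lambda p\,\Phi_\gamma\Big)+\frac{(2b+1)^2}{8b}\,\frac1{p\gamma^2}.$$

*Proof.* Let $I_t$ and $J_t$ indicate a correction and a push. Since $M_t$ and $a_t$ are determined by earlier coins,
$$\mathbb E_tI_t=pM_t/a_t^2,\qquad \mathbb E_tJ_t=\lambda p^2(1-M_t)/a_t^2.$$
Trial $t$ adds $\eta\tau_ty_tx_t$ to $w$, where $\tau_t=a_tI_t+J_t/a_t$, and $\mathbb E_t\tau_t\le p$.

Put $c_t=(a_t^2I_t+J_t)/p$. Then $\mathbb E_tc_t=M_t+\lambda p(1-M_t)/a_t^2$. This is at least $M_t$, and it is at least $\lambda\mathbb E_tZ_t$ because $\lambda p\le1$. Also $c_t\ge I_t+J_t$. Hence
$$\mathrm{cost}_\lambda\le\mathbb E\sum_tc_t.\tag{2}$$

We next prove a pathwise inequality, with two free parameters $s\in(0,1]$ and $\kappa\ge0$ for later use. Define
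$$f_t=J_t\Big(\kappa-\frac{s(1+z_t^+)}{a_t}\Big)^+,\qquad\text{so that}\qquad \mathbb E_tf_t\le\frac{4\kappa^3\lambda p^2}{27s^2(1+z_t^+)^2}\tag{3}$$
by (1). In trial $t$ the quantity $\|w-su/\gamma\|^2/(2\eta)$ decreases by
$$\Delta_t=\tau_t(sz_t-y_tr_t)-\eta\tau_t^2/2.$$

In a correction, $y_tr_t=1-a_t$. Using $1-sz_t\le1-s+d_t$ and $a_t\le a_t^2$, we get
$$\Delta_t=(1-\tfrac\eta2)a_t^2-a_t(1-sz_t)\ge(s-\tfrac\eta2)a_t^2-\tau_td_t.$$
In a push, $y_tr_t=a_t-1$. Using $1+sz_t\ge s(1+z_t^+)-d_t$, we get
$$\Delta_t=\frac{1+sz_t}{a_t}-1-\frac\eta{2a_t^2}\ge\kappa-1-\tfrac\eta2-\tau_td_t-f_t.$$

Sum over any initial segment of the run, and write $X=\sum_ta_t^2I_t$ and $Y=\sum_tJ_t$. The result is
$$(s-\tfrac\eta2)X+(\kappa-1-\tfrac\eta2)Y\le\frac{s^2}{2\eta\gamma^2}+\sum_t(\tau_td_t+f_t).\tag{4}$$

For $s=1$ and $\kappa=2$ the left side is $(1-\eta/2)\,p\sum_tc_t$. Take expectations, apply (2) and (3), and divide by $(1-\eta/2)p=2bp/(2b+1)$. $\square$

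The same devices apply to the second-order Perceptron [2], as shown in Figure 2.

> **Parameters:** $b>0$, $\lambda\in[0,1]$.
> **Initialization:** $v=0$, $A=I$.
> **For** $t=1,2,\dots$
> 1. Set $r_t=v^\top(A+x_tx_t^\top)^{-1}x_t$ and $h_t=x_t^\top(A+x_tx_t^\top)^{-1}x_t$. Predict $\hat y_t=\mathrm{sgn}(r_t)$.
> 2. Query $y_t$ with probability $1/a_t^2$, where $a_t=1+|r_t|/(b+4h_t)$.
> 3. If $y_t$ was queried and $\hat y_t\ne y_t$, *correct*: $v\leftarrow v+a_ty_tx_t$, $A\leftarrow A+a_t^2x_tx_t^\top$.
> 4. If $y_t$ was queried and $\hat y_t=y_t$, then with probability $\lambda$ *push*: $v\leftarrow v+y_tx_t/(8a_t)$, $A\leftarrow A+x_tx_t^\top$.

Figure 2: The second-order algorithm.

**Theorem 2** *Let $A_T$ be the final matrix of the algorithm in Figure 2. For every sequence, every unit vector $u$ and every $\gamma>0$,*
$$\mathrm{cost}_\lambda\le D_\gamma+\frac{27}2\lambda\Phi_\gamma+\frac b{2\gamma^2}u^\top\mathbb E[A_T]u+\frac1{2b}\mathbb E\ln\det A_T.$$

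*Proof.* Inequality (2) holds as before, with $p=1$. The potential
$$\Psi=\tfrac b\gamma u^\top v-\tfrac12v^\top A^{-1}v+\tfrac12\ln\det A$$
starts at zero. Maximizing over $v$ shows that its final value is at most $\frac{b^2}{2\gamma^2}u^\top A_Tu+\frac12\ln\det A_T$.

Fix a trial and drop its index. Let $\sigma=x^\top A^{-1}x$, $\rho=yv^\top A^{-1}x$ and $\beta=b+4h$. The Sherman–Morrison formula gives $h=\sigma/(1+\sigma)$ and $\rho=(1+\sigma)yr$, so $|\rho|=\beta(a-1)(1+\sigma)$.

By the same formula, adding $\tau yx$ to $v$ and $\alpha xx^\top$ to $A$ increases $v^\top A^{-1}v$ by $(2\tau\rho+\tau^2\sigma-\alpha\rho^2)/(1+\alpha\sigma)$. It increases $\ln\det A$ by $\ln(1+\alpha\sigma)\ge\alpha\sigma/(1+\alpha\sigma)$. Therefore
$$\Delta\Psi\ge b\tau z+\frac{-2\tau\rho+\alpha\rho^2+(\alpha-\tau^2)\sigma}{2(1+\alpha\sigma)}.\tag{5}$$

In a correction, $\tau=a$, $\alpha=a^2$ and $\rho\le0$. The fraction in (5) equals
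$$\beta a(a-1)\,\frac{1+\sigma+\frac12\beta a(a-1)(1+\sigma)^2}{1+a^2\sigma}.$$
Since $\beta(1+\sigma)\ge4\sigma$, the numerator is at least $1+\sigma+2a(a-1)\sigma\ge1+a^2\sigma$. Hence $\Delta\Psi/b\ge az+a(a-1)\ge a^2-\tau d$.

In a push, $\tau=1/(8a)$, $\alpha=1$ and $\rho\ge0$. The fraction in (5) is at least
$$-\tau\beta(a-1)+\frac h2(1-\tau^2)=-\frac{b(a-1)}{8a}+\frac h2\Big(\frac1a-\tau^2\Big)\ge-\frac{b(a-1)}{8a}.$$
Hence
$$\frac{\Delta\Psi}b\ge\frac{1+z}{8a}-\frac18\ge1-\tau d-\frac18\Big(9-\frac{1+z^+}a\Big).$$

With $\tau_t=0$ when no update occurs, every trial thus satisfies
$$c_t\le\frac{\Delta\Psi}b+\tau_td_t+\frac{J_t}8\Big(9-\frac{1+z_t^+}{a_t}\Big)^+.$$
We have $\mathbb E_t\tau_t\le1$. By (1), the last term has conditional expectation at most $\frac{27}2\lambda(1+z_t^+)^{-2}$. Summing over $t$ completes the proof. $\square$

**Remark 1** For $p=1$ and $\lambda=0$, Theorems 1 and 2 have the form and the constants of the two mistake bounds in [4]. There the hinge loss is summed over update trials only. Our proofs likewise allow $D_\gamma$ to be replaced by the smaller quantity $p^{-1}\mathbb E\sum_t\tau_td_t$. These refinements, like $A_T$, depend on the run of each algorithm and are not directly comparable.

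A positive $\lambda$ yields a label bound at an arbitrarily small relative loss. Let
$$P=\frac{2b+1}{2b}D_\gamma+\frac{(2b+1)^2}{8b\gamma^2},\qquad F=\frac{32}{27}\cdot\frac{2b+1}{2b}\Phi_\gamma,$$
so that $P$ is the Perceptron bound. For any $\delta>0$, Theorem 1 with $p=1$ and $\lambda=\min\{1,\delta P/F\}$ gives
$$\mathbb EM,\ \mathbb EU\le(1+\delta)P,\qquad \mathbb EQ\le P+(1+1/\delta)F.$$
Like the tuning in [4], this choice of $\lambda$ uses hindsight. Both algorithms can be run with kernels, and $U$ then bounds the number of support vectors.

Suppose now that the price $\lambda\le1$ is given, and put $R_\gamma=\lambda\Phi_\gamma/\gamma^2$. For fixed $b$, the best $p$ in Theorem 1 gives $(1+\frac1{2b})D_\gamma+O(\gamma^{-2}+\sqrt{R_\gamma})$. The algorithm in Figure 3 comes close to this with no knowledge of the data. It raises the rate when corrections dominate and lowers it when pushes do. The *weight* of a set of trials is the sum of their $c_t$, which the algorithm can observe.

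> **Parameters:** $\lambda\in[0,1]$, and $\varepsilon$ such that $1/\varepsilon\ge100$ is an integer.
> **For** stages $m=1,2,\dots$, set the level $j=0$ and repeat the following *phase*.
> 1. Let $K_j=2^j/\varepsilon$ and $H_j=K_j+2^m$. Start a fresh copy of Figure 1 with $\eta=\varepsilon$ and $p=K_j/H_j$, and with its own counters $X,Y$.
> 2. Run it until $X\ge K_j$ (go *up*: $j\leftarrow j+1$) or $Y=\varepsilon K_j$ (go *down*: $j\leftarrow\max\{j-1,0\}$).
> 3. End the stage if its weight is at least $S_m=m2^m/\varepsilon$.

Figure 3: On-line tuning of the sampling rate.

**Theorem 3** *There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for every sequence, every unit vector $u$ and every $\gamma\in(0,1]$, the algorithm in Figure 3 satisfies*
$$\mathrm{cost}_\lambda\le\frac{D_\gamma}{1-40\varepsilon}+C_\varepsilon\Big(\frac1{\gamma^2}+\sqrt{R_\gamma\ln(2+R_\gamma)}\Big).$$

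*Proof.* The rate used in each trial is determined by earlier coins, so (2) still holds. It suffices to bound $\mathbb E\sum_mW_m$, where $W_m$ is the weight of stage $m$.

*Weights of phases and stages.* A correction increases $\|w\|^2$ by at most $\varepsilon^2a_t^2$, and a push by at most $3\varepsilon$. So before each trial of a phase at level $j$ we have $\|w\|^2\le4\varepsilon^2K_j$. It follows that $a_t^2\le2+8\varepsilon^2K_j\le K_j/2$, and that $X+Y\le2K_j$ throughout the phase. Thus a phase weighs at most $2H_j$, and a phase that goes up weighs at least $H_j$.

The last phase of stage $m$ has $H_j\le2S_m$. This is clear if $j=0$. Otherwise an earlier phase of the stage went up from level $j-1$, and so $H_j\le2H_{j-1}\le2S_m$. Consequently $W_m\le5S_m$.

*One stage.* Let $j_*$ be the least level with $K_*:=K_{j_*}\ge(\varepsilon\gamma)^{-2}$. Then $j_*\ge1$ and $K_*\le2(\varepsilon\gamma)^{-2}$. Call a phase *high* if its level exceeds $j_*$ or if it goes up from $j_*$. Call it *low* otherwise.

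For a high phase, (4) with $s=1$ and $\kappa=0$ gives
$$(1-\tfrac\varepsilon2)(X+Y)\le2Y+\tfrac\varepsilon2K_j+\sum_t\tau_td_t\le\tfrac52\varepsilon K_j+\sum_t\tau_td_t.$$
Match each phase at a level $j\ge1$ that does not go up with the latest earlier phase that went up from $j-1$. This matching is injective, and $H_j\le2H_{j-1}$. So the sum of $H_j$ over high phases is at most three times its sum over phases that go up, hence at most $3W_m$. Dividing the display by $p$ and summing, we find that the high phases weigh at most $8\varepsilon W_m+\sum\tau_td_t/p$, where the sum is over their trials.

At levels $j\le j_*$, define $f_t$ by (3) with $s^2=K_j/K_*$ and $\kappa=5/\varepsilon$. At other levels put $f_t=0$. Since $p/s^2\le K_*2^{-m}$,
$$\mathbb E_t[f_t/p]\le38\,\varepsilon^{-5}2^{-m}\lambda\gamma^{-2}(1+z_t^+)^{-2}.\tag{6}$$
A low phase that goes down has $Y=\varepsilon K_j$ and $X\le2K_j$, and also $s^2/(2\varepsilon\gamma^2)\le\varepsilon K_j/2$. For such a phase (4) gives
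$$\sum_t(\tau_td_t+f_t)/p\ge(5-3\varepsilon)H_j\ge4H_j.$$
This covers its own weight and, if $j\ge1$, that of its matched phase. The low phases left uncovered are at most one going up from each level below $j_*$, and possibly an unfinished one. They weigh at most $2\sum_{j\le j_*}H_j$. Altogether,
$$W_m\le8\varepsilon W_m+\sum_{t\in\text{stage }m}\frac{\tau_td_t+f_t}p+4K_*+2(j_*+1)2^m.\tag{7}$$

*All stages.* Let $\Lambda=K_*+\sqrt{R_\gamma\ln(2+R_\gamma)}$, and let $m_*$ be the least $m$ with $m2^m\ge\Lambda$. Then $m_*2^{m_*}\le4\Lambda$ and $m_*\le1+\log_2\Lambda$. The stages up to $m_*$ weigh at most $10S_{m_*}\le40\Lambda/\varepsilon$.

If a stage $m>m_*$ is reached, then $K_*\le m2^m$ and $j_*+1\le\log_2K_*\le2m$. So the last two terms of (7) total at most $8m2^m\le32\varepsilon S_{m-1}\le32\varepsilon W_{m-1}$. Sum (7) over these stages, and use (6) and $\mathbb E_t\tau_t\le p$. This yields
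$$(1-40\varepsilon)\,\mathbb E\sum_mW_m\le D_\gamma+38\,\varepsilon^{-5}R_\gamma2^{-m_*}+40\Lambda/\varepsilon.$$

Finally, $R_\gamma2^{-m_*}\le R_\gamma(1+\log_2\Lambda)/\Lambda\le3\Lambda$. For the last step use $\Lambda^2\ge R_\gamma\ln(2+R_\gamma)$ if $\Lambda\le2+R_\gamma$, and use $1+\log_2\Lambda\le\Lambda$ otherwise. $\square$

## 4 Lower bounds

We now show that $\Phi_\gamma$ is the right measure for each margin distribution separately. A *profile* is a multiset $\Gamma=\{g_1,\dots,g_T\}\subset[-1,1/4]$. Some upper limit is needed, since a single label reveals all the others when every margin equals 1.

Let $\mathcal S(\Gamma)$ be the set of sequences of $T$ examples in $\mathbb R^{T+1}$ on which some unit vector has margins that, after reordering, are at least $g_1,\dots,g_T$. With $N_\gamma$ and $\Phi_\gamma$ computed from $\Gamma$, define
$$V_\lambda(\Gamma)=\inf_{\gamma>0}\Big(N_\gamma+\frac1{p\gamma^2}+\lambda p\,\Phi_\gamma\Big),\qquad p=\frac1{\max\{1,\lambda\}}.$$

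**Theorem 4** *For every profile $\Gamma$ and every $\lambda\ge0$, each randomized algorithm, even one that knows $\Gamma$, has*
$$\mathbb E[M+\lambda Q]\ge V_\lambda(\Gamma)/1280$$
*on some sequence in $\mathcal S(\Gamma)$. If $\Gamma\subset[0,1/4]$, then the algorithm in Figure 1 with $b=1/2$ and the above $p$, which knows only $\lambda$, has $\mathbb E[M+\lambda Q]\le5V_\lambda(\Gamma)$ on every sequence in $\mathcal S(\Gamma)$.*

*Proof.* For nonnegative margins $D_\gamma\le N_\gamma$, and raising margins does not increase $N_\gamma$ or $\Phi_\gamma$. So Theorem 1 gives $\mathrm{cost}_\lambda\le\frac{64}{27}V_\lambda(\Gamma)$, which proves the upper bound.

The lower bound uses points whose labels can be flipped one at a time, a familiar obstacle to active learning (e.g., [8]). We repeat each point a number of times that depends on its margin.

*Construction.* Group some entries of $\Gamma$ into disjoint blocks. Give block $i$, of size $L_i$, a height $\theta_i\in(0,1/4]$ no smaller than its entries, and a probability $\pi_i\le1/2$. We require
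$$\sum_i\pi_i\theta_i^2\le1/32.\tag{8}$$
Let $e_0,\dots,e_T$ be an orthonormal basis. The blocks are presented in order, block $i$ as $L_i$ copies of $2\theta_ie_0+\sqrt{1-4\theta_i^2}\,e_i$ with a common label. This label is $+1$ unless the block is flipped. A block is *live* if the squared heights of the earlier flipped blocks sum to at most $1/16$. A live block is flipped with probability $\pi_i$, and other blocks are never flipped. Unused entries are presented last, as copies of $(e_0,+1)$.

The squared heights of all flipped blocks sum to at most $1/8$. Hence
$$u=\tfrac12e_0-\sum_{i\text{ flipped}}\frac{2\theta_i}{\sqrt{1-4\theta_i^2}}\,e_i$$
has $\|u\|^2\le\frac14+\frac{16}3\cdot\frac18<1$. Its margin is $\theta_i$ on block $i$ and $1/2$ on the remaining examples. Normalizing $u$ only increases these margins, so the sequence always lies in $\mathcal S(\Gamma)$.

By (8) and Markov's inequality, each block is live with probability at least $1/2$. Condition on the algorithm's coins and on earlier flips that leave block $i$ live. The first prediction in the block errs with probability at least $\pi_i$. Moreover, until its first query in the block, the algorithm behaves identically under both labels. So either it queries and pays $\lambda$, or each of its $L_i$ predictions errs with probability at least $\pi_i$. By averaging, some fixed sequence has
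$$\mathbb E[M+\lambda Q]\ge\tfrac12\sum_i\max\{\pi_i,\ \min\{\lambda,\pi_iL_i\}\}.\tag{9}$$

*Choice of blocks.* Note that $V_\lambda(\Gamma)\ge1$. Put $k=V_\lambda(\Gamma)/5$, $\gamma=(kp)^{-1/2}$ and $\ell=\lceil1/p\rceil\le2/p$. Then $N_\gamma+\lambda p\Phi_\gamma\ge4k$. In each of three cases we make (9) at least $k/256$.

(a) Suppose $k\le N_\gamma<1/p$. Then $N_\gamma\ge1$, so $\lambda=1/p>N_\gamma$. Use one block of size $N_\gamma$ with $\theta=1/4$ and $\pi=1/2$. Then (8) holds and (9) is at least $k/4$.

(b) Suppose $N_\gamma\ge\max\{k,1/p\}$. From the entries below $\gamma$, form $B=\lfloor N_\gamma/\ell\rfloor\ge kp/4$ blocks of size $\ell$. Give them $\theta=\min\{\gamma,1/4\}$ and $\pi=kp/(32B)\le1/8$, so that (8) holds. Each term of (9) is at least $\pi/p$, by the first argument of the maximum if $p=1$ and by the second if $p=1/\lambda$. So (9) is at least $k/64$.

(c) Suppose $N_\gamma<k$. For $j\ge0$ let $T_j$ count the entries in $[2^j\gamma,2^{j+1}\gamma)$. Since $\Phi_\gamma\le N_\gamma+\sum_jT_j4^{-j}$, we have $\lambda p\sum_jT_j4^{-j}\ge2k$. In particular $\gamma\le1/4$, and at most $1/(4\gamma)\le kp/16$ of the $T_j$ are nonzero.

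From group $j$ form $\lfloor T_j/(4^j\ell)\rfloor$ blocks of size $4^j\ell$. The total number of blocks is
$$B\ge\frac{2k}{\lambda p\ell}-\frac{kp}{16}\ge\frac k{2\lambda}.$$
Give the blocks of group $j$ the values $\theta=\min\{2^{j+1}\gamma,1/4\}$ and $\pi=kp/(128\cdot4^jB)\le1/64$. Each block has $\pi\theta^2\le1/(32B)$, so (8) holds. Both $\lambda$ and $\pi L$ are at least $k/(128B)$, so (9) is at least $k/256$. $\square$

**Corollary 5** *Let $\Gamma\subset(0,1/4]$ have least entry $g_{\min}$, let $G=\sum_tg_t^{-2}$, and let $m,q\ge g_{\min}^{-2}$. If $mq\ge G$, the algorithm in Figure 1 with suitable parameters has $\mathbb EM\le4m$ and $\mathbb EQ\le4q$ throughout $\mathcal S(\Gamma)$. Conversely, if any algorithm has $\mathbb EM\le m$ and $\mathbb EQ\le q$ throughout $\mathcal S(\Gamma)$, then $mq\ge cG$ for an absolute constant $c>0$.*

*Proof.* Take $\lambda=m/q$, so that $pm=\min\{m,q\}$. For $\gamma\le g_{\min}$ we have $D_\gamma=0$ and $\gamma^2G/4\le\Phi_\gamma\le\gamma^2G$. If $mq\ge G$, Theorem 1 with $b=1/2$ and $\gamma=(pm)^{-1/2}$ gives $\mathrm{cost}_\lambda\le m+\frac{64}{27}G/q\le4m$.

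For the converse, Theorem 4 gives $V_\lambda(\Gamma)\le2560m$. Let $C=2561$ and $\gamma_0=(Cpm)^{-1/2}$. If $\gamma\le\gamma_0$, then $1/(p\gamma^2)\ge Cm$. If $\gamma\ge\gamma_0$, then $\lambda p\Phi_\gamma\ge\lambda p\Phi_{\gamma_0}\ge G/(4Cq)$. Hence $G/(4Cq)\le2560m$. $\square$

**Remark 2** No minimum margin is needed for a saving. Suppose that the margins are nonnegative and that $N_\theta=O(T\theta^\alpha)$ uniformly in $\theta>0$, where $0<\alpha<2$. Summing over dyadic groups gives $\Phi_\gamma=O(T\gamma^\alpha)$. With the fixed parameters $b=1/2$ and $\lambda=p=1$, Theorem 1 then bounds both mistakes and labels by $O(T^{2/(2+\alpha)})$. Theorem 4 with $\lambda=0$ and $g_t=\frac14(t/T)^{1/\alpha}$ shows that this many mistakes are unavoidable even when every label is observed.

**Remark 3** A better analysis of the first-order algorithm of [4] could not give Theorem 1. Present $k^3$ copies of $(e_0,-1)$. Then, for $i=1,\dots,k$, present $(e_i,-1)$ followed by $k$ copies of $((e_i+e_{k+i})/\sqrt2,+1)$. The unit vector
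$$u=-\Big(\sqrt k\,e_0+\sum_i(e_i-3e_{k+i})\Big)\Big/\sqrt{11k}$$
has $D_\gamma=0$ and $\Phi_\gamma=O(k^2)$ at $\gamma=(11k)^{-1/2}$. With $b=1/2$, $p=1$ and $\lambda=1/k$, our algorithm therefore makes $O(k)$ mistakes and $O(k^2)$ queries in expectation.

Now run the algorithm of [4] with any $b$, and let $\beta=b/(1+b)$. In the first part $|r_t|\le1$, so it makes at least $\beta k^3$ queries in expectation. Each example $(e_i,-1)$ is queried and causes an update. The next $k$ examples are then misclassified with $|r_t|=1/\sqrt2$ until one of them is queried, which has probability at most $\sqrt2\beta$ per trial. This gives $\Omega(k\min\{k,1/\beta\})$ expected mistakes. So $O(k)$ mistakes require $\Omega(k^3)$ labels, a constant fraction of the sequence.

## 5 Conclusions and open problems

A small change to the selective sampling Perceptron turns its mistake bound into a joint bound on mistakes, labels and updates, valid on all sequences and in any dimension. For nonnegative margin profiles, the resulting trade-off is optimal up to a constant factor at every label price.

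Two questions remain. (1) When some margins are negative, our upper bounds contain $D_\gamma$ where the lower bound contains $N_\gamma$. Can an algorithm, possibly an inefficient one, attain $O(V_\lambda(\Gamma))$ for these profiles too? (2) Can the factor $\sqrt{\ln(2+R_\gamma)}$ be removed from Theorem 3?
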